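\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tG}{\tilde{\mathcal{G}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nc}{\overset{c}{\nabla}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\grad}{\operatorname{grad}}

\title{When Is a Virtual Nonholonomic Constraint a Real One?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

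\begin{abstract}
A linear virtual nonholonomic constraint is a distribution kept invariant by feedback. For controlled Lagrangian systems with inputs transversal to the distribution, we ask whether the closed loop is a true nonholonomic system for some other mechanical Lagrangian, in which case we call the constraint \emph{real}. Under a constant rank assumption, a constraint is real if and only if the closed loop conserves an energy whose Codazzi tensor vanishes on the linear syzygies of the kernel of the Levi bracket. We then determine when conservation of an energy is enough by itself. With $k$ degrees of freedom and $m$ constraints, it is enough for generic Levi brackets if $3m\geq k^2-1$ and $(k,m)\neq(5,8)$. For all other pairs $(k,m)$, every distribution locally carries conservative virtual constraints that are not real, and if $m\geq2$ their actuators can be chosen to do no work.
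\end{abstract}

\section{Introduction}

A virtual constraint is a relation between the state variables of a mechanical system that is maintained by its actuators. Relations involving velocities were used by Griffin and Grizzle \cite{GG} in the control of walking, and Anahory Simoes, Stratoglou, Bloch and Colombo \cite{ASBC} gave a geometric theory of the linear ones. They proved that a distribution $\D$ transversal to the inputs is made invariant by a unique feedback, and that the closed loop is governed by an induced constrained connection. They also showed that the closed loop is the nonholonomic dynamics of the plant when the inputs are orthogonal to $\D$, and they gave a criterion for it to be nonholonomic with the kinetic energy of the plant and a modified potential.

An observer who sees only the trajectories does not know the kinetic energy of the plant. Can this observer tell that the constraint is virtual? In other words, when is the closed loop the nonholonomic dynamics on $\D$ of \emph{some} mechanical Lagrangian? We call such a constraint real. The theory of nonholonomic systems applies to every real constraint, whatever the directions of its actuators.

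For virtual holonomic constraints the question was answered by Mohammadi, Maggiore and Consolini \cite{MMC} for one degree of freedom, and by Consolini, Costalunga and Maggiore \cite[Theorem 5.1]{CCM} in general. Without a potential, the induced connection has to be metrizable. For non-integrable constraints, the comparisons with nonholonomic dynamics known to us \cite{ASBC,SABC,ABCS} keep the metric of the plant, and the inverse problem of \cite{RM} concerns a different, variational, notion. The holonomic answer does not carry over: we give a rigid body with one actuator whose virtual constraint is real, although its constrained connection preserves no metric on $\D$.

The reason is that the nonholonomic equations also depend on the orthogonal complement of $\D$, through the Lie brackets that leave $\D$. This freedom was used by Belrhazi and Mestdag \cite{BM} to turn given nonholonomic trajectories into geodesics. We determine exactly which forces it can produce. What it cannot produce is measured by a space $\Sy$ of linear syzygies that depends only on the Levi bracket of $\D$. Our results, all for transversal inputs, are the following.
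\begin{enumerate}
\item If $\Sy$ has constant rank, a virtual constraint is real if and only if it conserves an energy whose Codazzi tensor vanishes on $\Sy$ (Theorem \ref{thm:criterion}). In particular, a nowhere integrable constraint of rank two is real as soon as it conserves an energy. This applies to the virtual rolling disk of \cite{ASBC}, although it does not conserve the energy of the plant.
\item Under the same assumption, conservation of an energy characterizes real constraints if and only if $\Sy=0$ (Theorem \ref{thm:sharp}). When $\Sy\neq0$ and there are at least two constraints, there are local examples in which the actuators do no work and yet no mechanical Lagrangian accounts for the motion.
\item If $\D$ has rank $k$ and corank $m$, then $\Sy=0$ for generic Levi brackets when $3m\geq k^2-1$ and $(k,m)\neq(5,8)$. For every other pair, $\Sy$ is never zero (Theorem \ref{thm:threshold}).
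\end{enumerate}

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:criterion} proves the criterion and applies it to three examples. Section \ref{sec:sharp} constructs conservative constraints that are not real, and Section \ref{sec:threshold} finds the threshold in $k$ and $m$. In Section \ref{sec:hidden} we show that all obstructions disappear if additional configuration variables are allowed. Section \ref{sec:conclusions} concludes.

\section{Nonholonomic systems and virtual constraints}\label{sec:prelim}

All objects are smooth unless stated otherwise. Let $Q$ be a manifold of dimension $k+m$, with $k,m\geq1$, and let $\D\subset TQ$ be a distribution of rank $k$. Given a Riemannian metric $\tG$ and a function $\tilde V$, the trajectories of the \emph{nonholonomic system} $(\tG,\tilde V,\D)$ are the curves with $\dot q\in\D$ and
\begin{equation}\label{eq:nh}
\tG(\nabla^{\tG}_{\dot q}\dot q,w)+d\tilde V(w)=0\qquad\text{for all }w\in\D_q .
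\end{equation}
Here $\nabla^{\tG}$ is the Levi-Civita connection, which satisfies
\begin{equation}\label{eq:koszul}
\tG(\nabla^{\tG}_XX,Y)=X\,\tG(X,Y)-\tfrac12Y\,\tG(X,X)-\tG(X,[X,Y]).
\end{equation}

Consider now a controlled Lagrangian system
\begin{equation}\label{eq:plant}
\nabla^{\G}_{\dot q}\dot q+\grad_{\G}V=\sum_{a=1}^m u_aY^a,
\end{equation}
where $Y^a$ is the vector field dual, by the metric $\G$, to a control force $f^a\in\Omega^1(Q)$. We always assume that the input distribution $\F=\operatorname{span}\{Y^a\}$ is \emph{transversal} to $\D$, meaning that $TQ=\D\oplus\F$. The corresponding projections are $P_\D$ and $P_\F$.

By \cite[Theorems 1 and 2, Lemma 1]{ASBC}, exactly one feedback $\hat u:\D\to\R^m$ makes $\D$ invariant, and the closed-loop trajectories are the curves with $\dot q\in\D$ and
\begin{equation}\label{eq:closed}
\nc_{\dot q}\dot q+Z(q)=0,\qquad Z=P_\D(\grad_\G V).
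\end{equation}
On sections of $\D$ the \emph{induced constrained connection} is $\nc_XY=P_\D(\nabla^\G_XY)$, so that
\begin{equation}\label{eq:torsion}
\nc_XY-\nc_YX=P_\D[X,Y],\qquad X,Y\in\Gamma(\D).
\end{equation}
By a \emph{virtual constraint on $\D$} we mean a system \eqref{eq:plant} with transversal inputs, together with this feedback.

\begin{definition}
A virtual constraint on $\D$ is
\begin{itemize}
\item \emph{real} if its closed-loop trajectories, with their time parametrization, are those of some nonholonomic system $(\tG,\tilde V,\D)$;
\item \emph{conservative} if its closed loop conserves an \emph{energy}, that is, a function $\frac12h(v,v)+\tilde V(q)$ on $\D$, with $h$ a positive definite bundle metric on $\D$;
\item \emph{workless} if $\sum_a\hat u_a(v)f^a(v)=0$ for all $v\in\D$.
\end{itemize}
\end{definition}

Real constraints are conservative. So are workless ones, since they conserve the energy of the plant.

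\section{Real virtual constraints}\label{sec:criterion}

\subsection{The syzygies of a distribution}

The \emph{Levi bracket} of $\D$ is the bundle map
\[
\B:\Lambda^2\D\to TQ/\D,\qquad \B(X\wedge Y)=[X,Y]\bmod\D .
\]
Let $\K_q$ be its kernel at $q$. Let $\Sigma_q$ be the kernel of the wedge product $\D_q\otimes\Lambda^2\D_q\to\Lambda^3\D_q$, so that $\dim\Sigma_q=k(k^2-1)/3$.

\begin{definition}
The \emph{syzygy space} of $\D$ at $q$ is $\Sy_q=\Sigma_q\cap(\D_q\otimes\K_q)$. Its elements are the sums $\sum_i v_i\otimes\kappa_i$ with $\B(\kappa_i)=0$ and $\sum_iv_i\wedge\kappa_i=0$.
\end{definition}

A \emph{quadratic force} at $q$ is a homogeneous quadratic map $R:\D_q\to\D_q^*$. As in \cite{Chang}, it is \emph{gyroscopic} if $\langle R(v),v\rangle=0$ for all $v$. Each linear form $T$ on $\D_q\otimes\Lambda^2\D_q$ defines a gyroscopic force $\widehat T$ by
\[
\langle\widehat T(v),w\rangle=T\bigl(v\otimes(v\wedge w)\bigr).
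\]
We denote by $\Rc_q$ the space of gyroscopic forces of the form
\begin{equation}\label{eq:R}
\langle R(v),w\rangle=\ell\bigl(v,\B(v\wedge w)\bigr),
\end{equation}
where $\ell$ is a bilinear form on $\D_q\times(T_qQ/\D_q)$.

\begin{lemma}\label{lem:algebra}
Every gyroscopic force equals $\widehat T$ for some $T$. Moreover, $\widehat T\in\Rc_q$ if and only if $T$ vanishes on $\Sy_q$. Hence $\Rc_q$ has codimension $\dim\Sy_q$ in the space of gyroscopic forces.
\end{lemma}

\begin{proof}
Write $\langle R(v),w\rangle=r(v,v,w)$, with $r$ trilinear and symmetric in its first two arguments. If $R$ is gyroscopic, polarization gives $r(v,v,w)+2r(v,w,v)=0$. Therefore $R=\widehat T$ for
\[
T\bigl(u\otimes(v\wedge w)\bigr)=\tfrac23\bigl(r(u,v,w)-r(u,w,v)\bigr).
\]
Next, $\widehat T=0$ exactly when $T$ is a three-form, that is, when $T$ lies in the annihilator $\Sigma_q^o$. The forms $\ell\circ(\Id\otimes\B)$ make up the annihilator $(\D_q\otimes\K_q)^o$. So $\widehat T\in\Rc_q$ if and only if $T\in\Sigma_q^o+(\D_q\otimes\K_q)^o=\Sy_q^o$.
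\end{proof}

That three-forms do not affect the dynamics is familiar from gauge transformations of nonholonomic brackets \cite{GNM}.

\subsection{Characterization of real constraints}

In this subsection we identify $TQ/\D$ with $\F$, so that $\B(X\wedge Y)=P_\F[X,Y]$. To a bundle metric $h$ on $\D$ we associate a quadratic force $R_h$ and a \emph{Codazzi tensor} $C_h$, given for $u,v,w\in\D_q$ by
\begin{align*}
\langle R_h(v),w\rangle&=(\nc_vh)(v,w)-\tfrac12(\nc_wh)(v,v),\\
C_h\bigl(u\otimes(v\wedge w)\bigr)&=(\nc_vh)(w,u)-(\nc_wh)(v,u).
\end{align*}

\begin{lemma}\label{lem:match}
Let $\tG$ be a Riemannian metric and $h$ its restriction to $\D$. The solutions of \eqref{eq:closed} are the trajectories of $(\tG,\tilde V,\D)$ if and only if, for all $q$ and all $v,w\in\D_q$,
\begin{equation}\label{eq:match}
d\tilde V(w)=h(Z,w),\qquad\langle R_h(v),w\rangle=\tG\bigl(v,\B(v\wedge w)\bigr).
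\end{equation}
\end{lemma}

\begin{proof}
Take $X,Y\in\Gamma(\D)$ in \eqref{eq:koszul}. Expand the first two terms on the right with $\nc$, and use \eqref{eq:torsion} to write $[X,Y]=\nc_XY-\nc_YX+\B(X\wedge Y)$. The result is
\[
\tG(\nabla^{\tG}_XX,Y)-h(\nc_XX,Y)=\langle R_h(X),Y\rangle-\tG\bigl(X,\B(X\wedge Y)\bigr).
\]
Both sides are tensorial, so the identity also holds along curves tangent to $\D$. On a solution of \eqref{eq:closed} with velocity $v$, the left side of \eqref{eq:nh} is therefore
\[
\bigl[d\tilde V(w)-h(Z,w)\bigr]+\bigl[\langle R_h(v),w\rangle-\tG(v,\B(v\wedge w))\bigr].
\]
The two brackets have degrees $0$ and $2$ in $v$. Hence all solutions of \eqref{eq:closed} solve \eqref{eq:nh} if and only if \eqref{eq:match} holds. In that case the two families coincide, since each has one maximal solution for each initial velocity in $\D$.
\end{proof}

\begin{theorem}\label{thm:criterion}
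Suppose that $\dim\Sy_q$ is constant. A virtual constraint on $\D$ is real if and only if it conserves an energy $\frac12h(v,v)+\tilde V$ such that $C_h$ vanishes on $\Sy$. Each such energy is the energy of a nonholonomic system with the same trajectories as the closed loop.
\end{theorem}

\begin{proof}
The derivative of an energy along \eqref{eq:closed} is $\frac12(\nc_vh)(v,v)-h(Z,v)+d\tilde V(v)$. So it is conserved if and only if
\begin{equation}\label{eq:energy}
(\nc_vh)(v,v)=0,\qquad d\tilde V(v)=h(Z,v)\qquad\text{for all }v\in\D.
\end{equation}
Polarizing the first equation gives $2(\nc_vh)(v,w)=-(\nc_wh)(v,v)$, and then
\begin{equation}\label{eq:RC}
\langle R_h(v),w\rangle=-(\nc_wh)(v,v),\qquad R_h=\tfrac23\widehat{C_h}.
\end{equation}

If the constraint is real, \eqref{eq:match} implies \eqref{eq:energy} and $R_h\in\Rc$. By \eqref{eq:RC} and Lemma \ref{lem:algebra}, $C_h$ vanishes on $\Sy$.

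Conversely, suppose that \eqref{eq:energy} holds and that $C_h$ vanishes on $\Sy$. Then $R_h$ is a section of $\Rc$. By Lemma \ref{lem:algebra}, the bundle map $\ell\mapsto R$ defined by \eqref{eq:R} has constant rank, so $R_h$ is the image of a smooth global section $\ell$. Define $L:\F\to\D$ by $h(v,Ly)=\ell(v,y)$, and set
\[
\tG(v+y,v+y)=h(v+Ly,v+Ly)+\G(y,y),\qquad v\in\D_q,\ y\in\F_q.
\]
This is a Riemannian metric. It restricts to $h$ on $\D$ and satisfies $\tG(v,y)=\ell(v,y)$. Thus \eqref{eq:match} holds.
\end{proof}

\begin{corollary}\label{cor:energy}
If $\Sy=0$, every conservative virtual constraint on $\D$ is real. This is the case when $\D$ has rank two and its Levi bracket vanishes nowhere.
\end{corollary}

\begin{proof}
The condition on $C_h$ is empty when $\Sy=0$. If $k=2$ and $\B_q\neq0$, then $\K_q=0$.
\end{proof}

\begin{remark}
If $\D$ is integrable, then $\Rc=0$, and by \eqref{eq:RC} the criterion asks that $h$ be parallel along $\D$. On each leaf this is the metrizability condition of \cite{CCM}. Corollary \ref{cor:energy} is the opposite extreme.\hfill$\diamond$
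\end{remark}

\subsection{Examples}

In the following examples $\D$ has rank two and its Levi bracket vanishes nowhere. We write $M$ for the mass and $I,J$ for moments of inertia.

\begin{example}
The virtual rolling disk of \cite[Example 2]{ASBC} is
\[
M\ddot x=u_1,\quad M\ddot y=u_2,\quad I\ddot\theta=-u_1\cos\varphi-u_2\sin\varphi,\quad J\ddot\varphi=u_1+u_2,
\]
with constraints $\dot x=\dot\theta\cos\varphi$ and $\dot y=\dot\theta\sin\varphi$. Put $s(\varphi)=\frac MJ(\sin\varphi+\cos\varphi)$. The closed loop is $\ddot\theta=0$, $\ddot\varphi=s'(\varphi)\dot\theta\dot\varphi$. It does not conserve the kinetic energy of the plant. It does conserve $\dot\theta^2+(\dot\varphi-s\dot\theta)^2$, so the constraint is real. One Lagrangian is given by
\begin{align*}
2\tilde L={}&\dot\theta^2+\bigl(\dot\varphi-s\dot\theta-s'(\dot y\cos\varphi-\dot x\sin\varphi)\bigr)^2\\
&+(\dot x-\dot\theta\cos\varphi)^2+(\dot y-\dot\theta\sin\varphi)^2 .
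\end{align*}
Indeed, for this metric the sections $\partial_\theta+\cos\varphi\,\partial_x+\sin\varphi\,\partial_y+s\,\partial_\varphi$ and $\partial_\varphi$ of $\D$ are orthonormal and orthogonal to their bracket. By \eqref{eq:koszul}, equation \eqref{eq:nh} then says that $\dot\theta$ and $\dot\varphi-s\dot\theta$ are constant.\hfill$\diamond$
\end{example}

\begin{example}
The system of \cite[Example 1]{ASBC} on $SE(2)$ is
\[
M\ddot x=u\sin\theta,\quad M\ddot y=-u\cos\theta,\quad I\ddot\theta=u,
\]
with constraint $(\dot x,\dot y)=v(\cos\theta,\sin\theta)$, $v\in\R$. The closed loop is $\dot v=0$, $I\ddot\theta=-Mv\dot\theta$. On the universal cover it conserves $v^2+(I\dot\theta+Mv\theta)^2$, so there the constraint is real.

On $SE(2)$ it is not even conservative. If $v,\dot\theta>0$, then $\dot\theta=\frac{Mv}{I}(\theta_\infty-\theta)$ for a constant $\theta_\infty$, and $\dot\theta\to\infty$ as $t\to-\infty$. Meanwhile $(x,y)$ converges, because $\int e^{\mathrm i\theta}(\theta_\infty-\theta)^{-1}d\theta$ converges at $-\infty$. Every energy is unbounded along such a trajectory.\hfill$\diamond$
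\end{example}

\begin{example}[Real but not metrizable]
Consider a rigid body on $SO(3)$ with one torque and one constraint,
\[
\mathbb I\dot\omega=\mathbb I\omega\times\omega+u\,(1,0,1),\qquad\mathbb I=\operatorname{diag}(2,2,1),\qquad2\omega_1+\omega_3=0 .
\]
Here $\F$ is spanned by $(1,0,2)$, and the closed loop is $\dot\omega_1=-\frac12\omega_1\omega_2$, $\dot\omega_2=\omega_1^2$. The quadratic forms with constant coefficients that it conserves are the multiples of $2\omega_1^2+\omega_2^2$. So the constraint is real. In fact, the same equations follow from $\tilde{\mathbb I}\dot\omega=\tilde{\mathbb I}\omega\times\omega+\lambda(2,0,1)$ with $\tilde{\mathbb I}=\operatorname{diag}(8,10,3)$ and a multiplier $\lambda$, which is a Suslov problem.

Suppose that some metric $h$ on $\D$ were parallel along $\D$ for $\nc$. Averaging over $SO(3)$, we may take it left-invariant. It is conserved, so after scaling it is the restriction of $\tilde{\mathbb I}$. Since $R_h=0$, equation \eqref{eq:match} makes $\F$ orthogonal to $\D$ for $\tilde{\mathbb I}$. But the product of $(1,0,2)\in\F$ and $(1,0,-2)\in\D$ is $8-12\neq0$.\hfill$\diamond$
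\end{example}

\section{Existence of conservative constraints that are not real}\label{sec:sharp}

Theorem \ref{thm:criterion} alone does not show that syzygies ever obstruct. The tensor $C_h$ has to come from a system with only $m$ actuators, and if one conserved energy fails the test, another might pass it. The next result deals with both points.

\begin{theorem}\label{thm:sharp}
Suppose that $\dim\Sy_q$ is constant. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Sy=0$;
\item[(ii)] over every open subset of $Q$, every conservative virtual constraint on $\D$ is real.
\end{enumerate}
More precisely, if $\Sy\neq0$, each point has a neighbourhood over which there is a conservative virtual constraint on $\D$, with $V=0$, that is not real over any nonempty open subset. If $m\geq2$, it can be chosen workless.
\end{theorem}

By Corollary \ref{cor:energy}, (i) implies (ii). For the rest of the section, suppose that $\dim\Sy_q$ is a positive constant. Then $k\geq2$, and $\Rc$ is a vector bundle by Lemma \ref{lem:algebra}. We build families of conservative constraints that depend on a free function, and show that a generic member is nowhere real.

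\subsection{The closed loop in coordinates}

Choose coordinates $(x,z)\in\R^k\times\R^m$ on a small closed cube $U$ centred at the given point, in which $\D$ is defined by
\[
dz^a=\alpha^a,\qquad\alpha^a=\sum_i\alpha^a_i(x,z)\,dx^i .
\]
After adding a multiple of $x^1$ to $z^1$ and shrinking the cube, we may assume that $\alpha^1$ vanishes nowhere. We identify $\D_q$ with $\R^k$ by $v=\dot x$, and write $X_v$ for the section of $\D$ with constant components $v$. Symmetric matrices are viewed both as bilinear forms and as maps from vectors to covectors.

Given a positive definite $k\times k$ matrix $g(z)$ and one-forms $\beta^a=\sum_i\beta^a_i(x,z)\,dx^i$, consider the system with
\begin{equation}\label{eq:family}
\G=g(z)(dx,dx)+\sum_a(dz^a-\alpha^a)^2,\qquad V=0,\qquad f^a=dz^a-\beta^a .
\end{equation}
Its inputs are transversal, because $(dz^b-\alpha^b)(Y^a)=\delta^{ab}$. The squares of the constraints do not contribute to the Euler--Lagrange equations along curves tangent to $\D$. The $z$-equations therefore give $\hat u_a=-\frac12(\partial_{z^a}g)(v,v)$, and the $x$-equations become
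\begin{equation}\label{eq:coord}
\frac{d}{dt}(gv)=\frac12\sum_a(\partial_{z^a}g)(v,v)\,\beta^a .
\end{equation}
This has the form $\dot v=A(q,v)$, with $A$ quadratic in $v$.

We need a necessary condition for such an equation to be nonholonomic. Fix a constant inner product on the space of quadratic forces on $\R^k$, and let $\Pi_q$ be the orthogonal projection onto $\Rc_q^\perp$. For a field $h$ of symmetric matrices, define
\[
\langle(\mathsf Dh)(v),w\rangle=(X_vh)(v,w)-\tfrac12(X_wh)(v,v),\qquad\mathsf P_Ah=\Pi(hA+\mathsf Dh).
\]
Suppose that $\dot v=A(q,v)$ is the dynamics of $(\tG,\tilde V,\D)$, and let $h$ be the restriction of $\tG$ to $\D$. By \eqref{eq:koszul}, the quadratic part of \eqref{eq:nh} reads
\[
\langle(hA+\mathsf Dh)(v),w\rangle=\tG(X_v,[X_v,X_w]).
\]
The bracket $[X_v,X_w]$ lies in $\ker dx\cong TQ/\D$, so the right side has the form \eqref{eq:R}. Hence
\begin{equation}\label{eq:necessary}
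\mathsf P_Ah=0 .
\end{equation}

\subsection{Oscillating perturbations}

For a covector $\xi$ and a symmetric matrix $S$, let $\sigma_\xi S$ be the quadratic force
\begin{equation}\label{eq:symbol}
(\sigma_\xi S)(v)=\xi(v)Sv-\tfrac12S(v,v)\,\xi,\qquad\text{so that}\quad\langle(\sigma_\xi S)(v),v\rangle=\tfrac12\xi(v)S(v,v).
\end{equation}
The next lemma turns the solvability of \eqref{eq:necessary} for perturbed equations into a pointwise condition. The method of testing against oscillating approximate solutions of the adjoint equation, combined with Baire's theorem, comes from H\"ormander's work on local solvability \cite{Hor}.

\begin{lemma}\label{lem:osc}
Let $O\subset U$ be an open ball and $N\geq1$ an integer. Let $\phi_j$ be finitely many linear functions of $(x,z)$, with $\phi_i\neq\pm\phi_j$ for $i\neq j$, such that each $\xi_j=d\phi_j|_\D$ vanishes nowhere. Let $A$, $B_j$ and $A_\lambda$ be fields of quadratic maps $\R^k\to\R^k$ whose coefficients satisfy
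\begin{equation}\label{eq:expansion}
A_\lambda=A+\lambda^{-N}\sum_j\cos(\lambda\phi_j)B_j+O(\lambda^{-N-1})
\end{equation}
uniformly on $O$, along a sequence $\lambda\to\infty$. Suppose that $\mathsf P_{A_\lambda}h_\lambda=0$ on $O$ and that $h_\lambda$ converges uniformly to a continuous field $h$. Then for each $q\in O$ and each $j$ there is a symmetric matrix $S_j$ such that
\begin{equation}\label{eq:pointwise}
hB_j+\sigma_{\xi_j}S_j\in\Rc_q .
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, and write $\phi=\phi_j$, $\sigma=\Pi\sigma_{\xi_j}$ and $\mathsf P=\mathsf P_A$. The bundle map $\sigma$ is injective. Indeed, if $\sigma S=0$, then $\sigma_{\xi_j}S$ is gyroscopic, and $S=0$ by \eqref{eq:symbol}. So its adjoint $\sigma^*$, defined on $\Rc^\perp$, has a smooth right inverse $\varrho$, and $\ker\sigma^*$ is a vector bundle. The formal adjoint of $\mathsf P$ satisfies
\[
\mathsf P^*(e^{\mathrm i\lambda\phi}b)=e^{\mathrm i\lambda\phi}(-\mathrm i\lambda\,\sigma^*b+\mathsf P^*b).
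\]
Let $b_0$ be a section of $\ker\sigma^*$ with compact support in $O$, and put
\[
b_{l+1}=\varrho\,\mathsf P^*b_l,\qquad w_\lambda=e^{\mathrm i\lambda\phi}\sum_{l=0}^{N+1}(\mathrm i\lambda)^{-l}b_l .
\]
These sections are supported in the support of $b_0$. The sum defining $\mathsf P^*w_\lambda$ telescopes to $(\mathrm i\lambda)^{-N-1}e^{\mathrm i\lambda\phi}\mathsf P^*b_{N+1}$. Extending inner products bilinearly and integrating by parts, we obtain
\[
0=\lambda^N\int\langle\mathsf P_{A_\lambda}h_\lambda,w_\lambda\rangle
=\lambda^N\int\langle h_\lambda,\mathsf P^*w_\lambda\rangle+\int\langle h_\lambda\,\lambda^N(A_\lambda-A),w_\lambda\rangle .
\]
The first term on the right is $O(\lambda^{-1})$. The second is
\[
\sum_i\int\cos(\lambda\phi_i)\,e^{\mathrm i\lambda\phi_j}\langle hB_i,b_0\rangle+o(1),
\]
which tends to $\frac12\int\langle hB_j,b_0\rangle$ by the Riemann--Lebesgue lemma. Since $b_0$ is arbitrary, $\Pi(hB_j)$ is orthogonal to $\ker\sigma^*$ at each point. It therefore lies in the image of $\sigma$, which is \eqref{eq:pointwise}.
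\end{proof}

We now give a family of constraints for which \eqref{eq:pointwise} is impossible.

\begin{lemma}\label{lem:family}
After shrinking $U$, there are a nonempty open subset $\mathcal X$ of a Fr\'echet space of smooth functions on a closed cube or interval, and conservative constraints \eqref{eq:family} indexed by $\vartheta\in\mathcal X$, with the following properties.
\begin{enumerate}
\item[(a)] The closed loops $A_\vartheta$ depend continuously on $\vartheta$ in the uniform norm. If $m\geq2$, the constraints are workless.
\item[(b)] For each $\vartheta$ and each $N\geq1$ there are $\vartheta_\lambda\in\mathcal X$, tending to $\vartheta$ in $C^{N-1}$, such that $A_{\vartheta_\lambda}$ satisfies \eqref{eq:expansion} with $A=A_\vartheta$, for some $\phi_j,B_j$ as in Lemma \ref{lem:osc}.
\item[(c)] At no point of $U$ is there a positive definite $h$ for which \eqref{eq:pointwise} can be solved for all of these $j$.
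\end{enumerate}
\end{lemma}

\begin{proof}
In proving (c) we fix a point, suppose that $h$ exists, and put $H=hg^{-1}$. This is an invertible map on covectors.

\emph{The case $m\geq2$.} By Lemma \ref{lem:algebra}, the gyroscopic forces are spanned by those of the form
\[
\Phi(v)=y(v)\bigl(\eta_1(v)\eta_2-\eta_2(v)\eta_1\bigr),
\]
with covectors $y,\eta_1,\eta_2$. Since $\Sy\neq0$, one of them lies outside $\Rc$ at the centre of $U$, and hence on all of $U$ after shrinking. In particular, $y\neq0$ and $\eta_1,\eta_2$ are independent. Take
\[
g(z)(v,v)=|v|^2+2y(v)\bigl(z^1\eta_1(v)+z^2\eta_2(v)\bigr),
\]
which is positive definite if $U$ is small. For $\vartheta\in\mathcal X=C^\infty(U)$ put
\[
\beta^1=\alpha^1+\vartheta\eta_2,\qquad\beta^2=\alpha^2-\vartheta\eta_1,\qquad\beta^a=\alpha^a\quad(a\geq3).
\]
The control force $\sum_a\hat u_af^a$ restricts on $\D$ to $\vartheta\Phi(v)$, so the constraint is workless. By \eqref{eq:coord}, $A_\vartheta=A_0+\vartheta g^{-1}\Phi$. This gives (a). It also gives (b), with
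\[
\vartheta_\lambda=\vartheta+\lambda^{-N}\sum_{j=1}^4\cos(\lambda\phi_j),\qquad\phi_j=x^1+jx^2,\qquad B_j=g^{-1}\Phi .
\]

For (c), pair \eqref{eq:pointwise} with $v$ to get $\langle H\Phi(v),v\rangle=-\frac12\xi_j(v)S_j(v,v)$. The cubic form on the left is divisible by four pairwise non-proportional linear forms, so it is zero. Hence $S_j=0$ and $H\Phi\in\Rc_q$. The vanishing of the cubic also says that $\eta_1\cdot H\eta_2=\eta_2\cdot H\eta_1$ as quadratic polynomials. It follows that $H\eta_1=c\eta_1$ and $H\eta_2=c\eta_2$ for some $c$, and $c\neq0$ because $H$ is invertible. Then $c\Phi=H\Phi\in\Rc_q$, a contradiction.

\emph{The case $m=1$.} We drop the index $a$. Let $\mathcal X$ be the set of smooth positive definite matrix functions $\vartheta=g(z)$ on the $z$-interval of $U$, and take
\[
\beta=(\Id+g)^{-1}\alpha .
\]
With $p=gv$, equation \eqref{eq:coord} reads $\dot p=\frac12g'(v,v)\beta$. In the spirit of the energy--Casimir method \cite{BlM}, we add $\frac12|p|^2$ to the kinetic energy. Since $\dot z=\alpha(v)$,
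\[
\frac{d}{dt}\,\tfrac12p^T(g^{-1}+\Id)p=\tfrac12g'(v,v)\bigl(v^T(\Id+g)\beta-\alpha(v)\bigr)=0 .
\]
So the constraint is conservative. Its closed loop is $A_g=B(g')$, where
\[
B(T)(v)=g^{-1}\bigl(\tfrac12T(v,v)\beta-\alpha(v)Tv\bigr).
\]
This gives (a). If $T_1,T_2,\dots$ is a basis of the symmetric matrices, (b) holds for large $\lambda$ with
\[
g_\lambda=g+\lambda^{-N-1}\sum_jj^{-1}\sin(j\lambda z)T_j,\qquad\phi_j=jz,\qquad B_j=B(T_j).
\]

For (c), note that $\xi_j=j\alpha$. By linearity, \eqref{eq:pointwise} gives for every symmetric $T$ a symmetric $S$ such that the force
\begin{equation}\label{eq:m1}
v\mapsto\tfrac12T(v,v)H\beta-\alpha(v)HTv+\alpha(v)Sv-\tfrac12S(v,v)\alpha
\end{equation}
lies in $\Rc_q$. Take $T=\eta\otimes\eta$, with $\eta$ independent of $\alpha$. Pairing with $v$ gives the polynomial identity
\[
\eta^2\cdot H\beta-2\,\alpha\cdot\eta\cdot H\eta+\alpha\cdot S=0 .
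\]
So $\alpha$ divides $H\beta$. Write $H\beta=c\alpha$, where $c\neq0$ does not depend on $\eta$. Then $S=2\,\eta\cdot H\eta-c\,\eta^2$, and \eqref{eq:m1} reduces to
\begin{equation}\label{eq:m1b}
v\mapsto y(v)\bigl(\alpha(v)\eta-\eta(v)\alpha\bigr),\qquad y=H\eta-c\eta .
\end{equation}
Since $\beta\neq\alpha$, we have $H\neq c\,\Id$. Thus $y\neq0$ for a dense set of $\eta$, and for these $\eta$ the values of \eqref{eq:m1b} span the plane $\operatorname{span}\{\alpha,\eta\}$.

On the other hand, $\B$ is a scalar two-form when $m=1$, and the elements of $\Rc_q$ are the forces $\ell(v)\,\iota_v\B$ with $\ell$ linear. The values of any nonzero one span the image of $v\mapsto\iota_v\B$. This image is therefore a plane containing a dense set of covectors. Hence $k=2$ and $\B_q\neq0$, so $\Sy_q=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $O$ range over the balls with rational centre and radius in the interior of $U$, and let $\nu$ range over the positive integers. Let $\mathcal Z_{O,\nu}$ be the set of $\vartheta\in\mathcal X$ for which $\mathsf P_{A_\vartheta}h=0$ has a solution on $O$ with $h\geq\nu^{-1}\Id$ and $\|h\|_{C^1(O)}\leq\nu$. By \eqref{eq:necessary}, if the constraint indexed by $\vartheta$ is real over some nonempty open set, then $\vartheta$ belongs to one of these countably many sets. As $\mathcal X$ is a Baire space, it suffices to show that each of them is nowhere dense.

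Suppose that $\vartheta$ is an interior point of the closure of $\mathcal Z_{O,\nu}$. For some $N$, this closure contains all elements of $\mathcal X$ that are close enough to $\vartheta$ in $C^{N-1}$. It thus contains the $\vartheta_\lambda$ of Lemma \ref{lem:family}(b) for large $\lambda$. By (a), we can replace each $\vartheta_\lambda$ by an element of $\mathcal Z_{O,\nu}$ while changing its closed loop by less than $\lambda^{-N-1}$, so that \eqref{eq:expansion} still holds. By the Arzel\`a--Ascoli theorem, a subsequence of the corresponding solutions $h_\lambda$ converges uniformly to a field $h\geq\nu^{-1}\Id$. Lemma \ref{lem:osc} now contradicts (c).
\end{proof}

\begin{remark}
The condition $m\geq2$ is needed for workless examples. If $m=1$ and $\hat u(v)f(v)=0$ on $\D_q$, then one of these two polynomials in $v$ is zero. In both cases the control force annihilates $\D_q$, so the constraint is real with $\tG=\G$ and $\tilde V=V$.\hfill$\diamond$
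\end{remark}

\begin{remark}
The examples of Theorem \ref{thm:sharp} do not satisfy the Lagrange--d'Alembert equations of any smooth Lagrangian whose fibre Hessian is positive definite along the zero section. Since $V=0$, the curve $q(\varepsilon t)$ is a trajectory whenever $q(t)$ is. Taking the coefficient of $\varepsilon^2$ in the equations would replace the Lagrangian by the quadratic part of its Taylor expansion in the velocities, and the constraint would be real.\hfill$\diamond$
\end{remark}

\section{The number of constraints for which energy conservation suffices}\label{sec:threshold}

It remains to decide when $\Sy$ can vanish. Every linear map $\B:\Lambda^2\R^k\to\R^m$ occurs as a Levi bracket, namely that of the distribution $dz=\frac12\B(x\wedge dx)$ on $\R^{k+m}$. We say that a property holds \emph{generically} on a vector space if it holds outside a proper algebraic subset.

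\begin{theorem}\label{thm:threshold}
Let $k,m\geq1$.
\begin{enumerate}
\item[(a)] If $3m\geq k^2-1$ and $(k,m)\neq(5,8)$, then a generic $\B:\Lambda^2\R^k\to\R^m$ has $\Sy=0$. If $\D$ has such a Levi bracket at every point, a virtual constraint on $\D$ is real if and only if it is conservative.
\item[(b)] For every other pair $(k,m)$, every distribution $\D$ of rank $k$ and corank $m$ has $\Sy_q\neq0$ at all points. Near each point of an open dense subset of $Q$, there is a conservative virtual constraint on $\D$, workless if $m\geq2$, that is not real over any nonempty open set.
\end{enumerate}
\end{theorem}

For $k=2,3,4,5,6,7,8$, the least values of $m$ in (a) are $1,3,5,9,12,16,21$.

The proof rests on an analogue, for quadrics in an exterior algebra, of the theorem of Hochster and Laksov \cite{HL} on linear syzygies of generic forms. The exceptional case was found by Fr\"oberg and L\"ofwall \cite[Theorem 10.1]{FL}; see also \cite[Question 5.2]{FLu}. They showed that the exterior algebra on five generators modulo two generic quadrics has Hilbert series $1+5t+8t^2+t^3$. We know of no reference for the fact that there is no other exception in degree three, so we prove it.

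\begin{proposition}\label{prop:rank}
Let $W$ be a real vector space of dimension $k$. For generic $\kappa_1,\dots,\kappa_r\in\Lambda^2W$, the map
\[
\mu:W^r\to\Lambda^3W,\qquad(v_1,\dots,v_r)\mapsto\sum_iv_i\wedge\kappa_i,
\]
has maximal rank, unless $(k,r)=(5,2)$. In that case it is never injective.
\end{proposition}

\begin{proof}
For $(k,r)=(5,2)$, the result just quoted says that the generic rank of the $10\times10$ matrix $\mu$ is $9$. So its determinant vanishes identically.

In the other cases it is enough to find one family of maximal rank. Injectivity passes to subfamilies, and surjectivity passes to larger families. Put $r_0=(k-1)(k-2)/6$, so that $\dim\Lambda^3W=kr_0$. The cases $k\leq3$ are immediate. A single bivector of rank four gives a bijection for $k=4$ and an injection for $k=5$. We now assume $k\geq5$.

\emph{Step 1: $\mu$ is generically surjective if $r\geq\max\{r_0,k-2\}$.} Surjectivity fails exactly when some nonzero $\tau\in\Lambda^3W^*$ satisfies $\iota_{\kappa_i}\tau=0$ for all $i$. Let $W_\tau\subset W^*$ be the image of $\kappa\mapsto\iota_\kappa\tau$, and let $\rho=\dim W_\tau$. Then $\tau\in\Lambda^3W_\tau$ and $3\leq\rho\leq k$. The lines $\R\tau$ with a given $\rho$ form a semialgebraic set of dimension at most
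\[
\rho(k-\rho)+\binom\rho3-1=\rho\,c(\rho)-1,\qquad c(\rho)=k-\rho+\frac{(\rho-1)(\rho-2)}6 .
\]
Each such line imposes $r\rho$ independent linear conditions on $(\kappa_1,\dots,\kappa_r)$. The function $c$ is convex, with $c(3)<k-2$ and $c(k)=r_0$, so $c(\rho)\leq r$. Hence the non-surjective families form a set of positive codimension.

Step 1 covers $r\geq3$ for $k=5$, and every integer $r\geq r_0$ for $k\geq6$. If $k\geq7$ is not a multiple of $3$, then $r_0$ is an integer. In that case $\mu$ is generically bijective for $r=r_0$, and so generically injective for $r\leq r_0$.

\emph{Step 2: injectivity for $k=3d$ and $r=\lfloor r_0\rfloor=3\binom d2$.} Write $W=W_1\oplus\dots\oplus W_d$ with $\dim W_i=3$. For each pair $\{i,j\}$ choose three generic bivectors in $W_i\otimes W_j\subset\Lambda^2W$, and let $K_{ij}$ be their span. Then $\mu$ is a direct sum of square blocks of two kinds:
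\begin{gather*}
W_i\otimes K_{ij}\to\Lambda^2W_i\otimes W_j,\\
(W_i\otimes K_{jl})\oplus(W_j\otimes K_{il})\oplus(W_l\otimes K_{ij})\to W_i\otimes W_j\otimes W_l .
\end{gather*}
It suffices to show that each block is generically invertible.

For the first kind, identify $W_i$, $W_j^*$ and $\Lambda^2W_i$ with $\R^3$, and take for $K_{ij}$ the maps $y\mapsto a\times y$ with $a\in\R^3$. Up to sign, the block sends $w\otimes a$ to the map
\[
y\mapsto(a\times y)\times w=(a\cdot w)y-(w\cdot y)a .
\]
So it is the map $X\mapsto(\operatorname{tr}X)\Id-X$ on $3\times3$ matrices, which is invertible.

For the second kind, we count dimensions as in Step 1. Let $\rho_1,\rho_2,\rho_3\in\{1,2,3\}$ be the ranks of the three contraction maps of a nonzero $\tau\in W_i^*\otimes W_j^*\otimes W_l^*$. For $\tau$ to annihilate the image of the block, the nine bivectors must satisfy $3(\rho_1+\rho_2+\rho_3)$ independent linear conditions. The lines $\R\tau$ with these ranks form a set of dimension at most
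\[
\sum_s\rho_s(3-\rho_s)+\rho_1\rho_2\rho_3-1 .
\]
This is less than the number of conditions, because $\rho_1\rho_2\rho_3\leq3(\rho_1\rho_2\rho_3)^{2/3}\leq\rho_1^2+\rho_2^2+\rho_3^2$. So the block is generically surjective, and hence invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The space $\Sy$ is the kernel of
\begin{equation}\label{eq:IdB}
\Id\otimes\B:\Sigma\to\R^k\otimes\R^m,
\end{equation}
and this map depends linearly on $\B$. For (a) it is therefore enough to find one $\B$ with $\Sy=0$, and then to apply Corollary \ref{cor:energy}. If $m\geq\binom k2$, take $\B$ injective. Otherwise put $r=\binom k2-m$. The hypotheses of (a) are equivalent to $kr\leq\binom k3$ and $(k,r)\neq(5,2)$. By Proposition \ref{prop:rank}, there are $r$ bivectors, necessarily independent, for which $\mu$ is injective. Take for $\B$ the quotient map by their span.

For (b), if $3m<k^2-1$, the source of \eqref{eq:IdB} has larger dimension than its target. If $(k,m)=(5,8)$, then $\dim\K_q\geq2$, and Proposition \ref{prop:rank} provides a nonzero syzygy. In both cases $\Sy_q\neq0$ for all $q$. The function $\dim\Sy_q$ is upper semicontinuous, so it is locally constant on an open dense set. Theorem \ref{thm:sharp} applies near each point of that set.
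\end{proof}

\section{Realization with additional configuration variables}\label{sec:hidden}

The obstructions above depend on the observer seeing the whole configuration. The following construction adapts the classical lift of a linear connection to its frame bundle \cite[Chapter III]{KN}. It needs neither a rank assumption nor a conserved energy.

\begin{proposition}\label{prop:hidden}
For every virtual constraint on $\D$, there are a fibre bundle $\pi:\hat Q\to Q$, with fibres of dimension $k(k+1)/2+1$, and a nonholonomic system on $\hat Q$, with a distribution of the same rank $k$, whose trajectories project exactly onto the closed-loop trajectories.
\end{proposition}

\begin{proof}
Let $\hat Q$ be the set of triples $(q,\gamma,s)$, where $\gamma$ is an inner product on $\D_q$ and $s\in\R$. Let $\hat\D$ be defined by the linear constraints
\[
\dot q\in\D,\qquad\nc_{\dot q}\gamma=0,\qquad\dot s=\gamma(Z,\dot q).
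\]
Then $T\pi$ identifies $\hat\D$ with $\pi^*\D$, and $\hat\F=(T\pi)^{-1}(\F)$ is a complement of $\hat\D$. The bracket of the lifts of $X,Y\in\Gamma(\D)$ is $\pi$-related to $[X,Y]$. Hence the pull-back of $\nc$ satisfies \eqref{eq:torsion} for the splitting $\hat\D\oplus\hat\F$. This is the only property of the connection used in Lemma \ref{lem:match}.

Give $\hat\D$ the metric $\hat h$ that equals $\gamma$ at $(q,\gamma,s)$. It is parallel along $\hat\D$, and $ds=\hat h(Z,\cdot)$ on $\hat\D$. Extend $\hat h$ to a Riemannian metric for which $\hat\F$ is orthogonal to $\hat\D$, and take $s$ as the potential. Then \eqref{eq:match} holds, so the nonholonomic trajectories are the lifts, tangent to $\hat\D$, of the solutions of \eqref{eq:closed}. Every solution lifts on its whole interval, since parallel transport preserves positive definiteness.
\end{proof}

The potential $s$ is unbounded below. It plays the role of a weight that stores and supplies the energy of the motion.

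\section{Conclusions}\label{sec:conclusions}

For linear constraints with transversal inputs and a syzygy space of constant rank, two things distinguish a virtual nonholonomic constraint from a real one. It may conserve no energy, or the Codazzi tensor of every conserved energy may be nonzero on the syzygies. The second obstruction is absent for generic Levi brackets when $3m\geq k^2-1$ and $(k,m)\neq(5,8)$. In all other dimensions it occurs locally on every distribution.

Several questions remain. We have not treated points where $\dim\Sy_q$ jumps, such as the zeros of the Levi bracket in rank two. There the conditions of Theorem \ref{thm:criterion} are still necessary, but our construction need not give a smooth metric. We have also kept the time parametrization fixed and the constraints linear. Finally, for a given plant, Corollary \ref{cor:energy} reduces the design of a real constraint without syzygies to the choice of a distribution for which the linear system \eqref{eq:energy} has a positive definite solution $h$. It would be useful to know which plants admit such distributions besides $\F^\perp$.

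\end{document}
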